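\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\toD}{\xrightarrow{\mathrm{D}}}

\title{Post-Selection Inference with HSIC-Lasso beyond Gaussian Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel methods can find relevant features without a model, but tests for these features must take the search into account. Existing selective inference for HSIC-Lasso does so by replacing its HSIC-estimates with noisier, asymptotically Gaussian ones. We construct a pivot for the original HSIC-Lasso, run on the whole sample without added noise. For a fixed number of features, it is asymptotically uniform given any selection outcome of non-vanishing probability, for every distribution and at every scale of the penalty. A corrected version controls the selective type-I error in finite samples and in any dimension, up to a chosen tolerance. Outside a thin layer at the boundary of the selection event, it detects HSIC-values at the optimal rate $1/n$, instead of $n^{-1/2}$. A permutation version attains the nonparametric local power envelope of selective independence tests.
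\end{abstract}

\section{Introduction}
Statistical models are usually chosen after looking at the data. Tests and confidence intervals that ignore this choice can be badly miscalibrated \citep{leeb}. One can avoid the problem by splitting the sample \citep{cox} or by protecting against all possible selections \citep{berk}. Conditional post-selection inference (PSI) instead works with the distribution of the data given the observed selection. \citet{lee} derived a truncated Gaussian pivot for polyhedral events, and \citet{fithian} developed an optimality theory for exponential families. Asymptotic versions are due to \citet{tian17}, \citet{markovic} and \citet{tibs}, and, for randomised selection, to \citet{tian18}, \citet{perry} and \citet{bakshi}. These asymptotic results rest on a Gaussian approximation of the statistics that drive the selection.

This is an obstacle for model-free selection with the Hilbert--Schmidt independence criterion (HSIC) of \citet{gretton}. Its usual quadratic-time estimators have a non-Gaussian limit under independence, which is the very hypothesis to be tested. \citet{yamada18} and \citet{lim} therefore ranked features by block or incomplete estimators. \citet{freidling} made the same substitution in the HSIC-Lasso of \citet{yamada14} and proved that the truncated Gaussian pivot is asymptotically uniform for the modified procedure. \citet{kubler20} met the same difficulty in kernel selection and noted that their method does not reach quadratic-time statistics. \citet{slim} do treat quadratic kernel scores, but assume a Gaussian response.

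We ask whether selective inference is possible for HSIC-Lasso as it was originally defined, and show that it is. First, we replace the polyhedral lemma by a reweighting lemma, which leads to an asymptotic pivot and a finite-sample guarantee (Theorem~\ref{th:main}). Neither needs Gaussian HSIC-estimates, a covariance estimate or positive definiteness, and screening and tuning may use the same data. Then, we improve the detection rate from $n^{-1/2}$ to the optimal $1/n$ (Theorem~\ref{th:rate}). Finally, we show that a permutation version of the pivot attains the local power envelope (Theorem~\ref{th:eff}). We know of no earlier asymptotically exact, model-free selective inference for unrandomised selection with quadratic-time HSIC-estimates.

\section{Background}
We recall the existing pivot and the representation of HSIC that we use in its place.

\subsection{PSI with Truncated Gaussians}
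Theorem 9 of \citet{freidling} concerns a vector $H_n$ of feature--response estimates and a matrix $M_n$ of feature--feature estimates, in fixed dimension. It assumes that $H_n\toD\mathcal N(\mu,\Sigma)$, that $M_n$ converges, and that a consistent estimate of $\Sigma$ independent of $(H_n,M_n)$ is available. Given a polyhedral event in $H_n$, the truncated Gaussian pivot for a linear function of $\mu$ is then asymptotically uniform.

For their block and incomplete estimators of fixed size, $H_n$ is scaled by a multiple of $\sqrt n$. An HSIC-value of order $o(n^{-1/2})$ thus gives $\mu_j=0$, and the theorem itself shows that the power tends to the level. Blocks of growing size $B$ lower the null fluctuations to order $(nB)^{-1/2}$, but the Gaussian limit needs $n/B\to\infty$ \citep{zhang}, so order $1/n$ remains out of reach.

\subsection{Hilbert--Schmidt Independence Criterion}
We observe $n$ i.i.d.\ copies of $Z=(X^{(0)},\dots,X^{(p)})$, where $X^{(0)}=Y$ is the response and the coordinates lie in standard Borel spaces. The empirical measure is $\hat P$, and $Qf=\int f\,dQ$. Each coordinate has a fixed kernel with a measurable feature map $\phi_a$ into the unit ball of a separable Hilbert space.

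\begin{definition}
For a probability measure $Q$, let
\[
C_{ab}(Q)=Q(\phi_a\otimes\phi_b)-Q\phi_a\otimes Q\phi_b,\qquad r_{ab}(Q)=\|C_{ab}(Q)\|\le1 .
\]
The \emph{HSIC} of $X^{(a)}$ and $X^{(b)}$ is $r_{ab}^2$. We write $r=(r_{ab})_{a\le b,\,b\ge1}\in\R_+^d$, as well as $H_j=r_{0j}^2$ and $M_{jl}=M_{lj}=r_{jl}^2$ for $1\le j\le l$.
\end{definition}

The squares of the entries of $\hat r=r(\hat P)$ are the usual V-statistics. Let $B(r,\eps)$ be the closed sup-norm ball in $\R_+^d$. For a signed measure $\nu$, let $\|\nu\|$ be the largest of the norms $\|\nu\phi_a\|$ and $\|\nu(\phi_a\otimes\phi_b)\|$, $a\le b$. There are at most $(p+2)^2$ of them, and
\begin{equation}\label{eq:lip}
\|r(Q)-r(Q')\|_\infty\le\max_{a,b}\|C_{ab}(Q)-C_{ab}(Q')\|\le3\|Q-Q'\|.
\end{equation}

\section{PSI for the Original HSIC-Lasso}
This section describes the selection events, constructs the pivot and applies it to the targets of interest.

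\subsection{Feature Selection and Selection Event}
\begin{definition}
For $\lambda>0$ and $w\in\R_+^p$, \emph{HSIC-Lasso} selects the support $\hat S$ of the minimiser of
\[
-\beta^TH(\hat P)+\tfrac12\beta^TM(\hat P)\beta+\lambda\beta^Tw,\qquad\beta\in\R_+^p .
\]
If there are several minimisers, the one of least norm is taken.
\end{definition}

The problem is convex, and its Karush--Kuhn--Tucker (KKT) conditions are $\beta\ge0$ and $M\beta\ge H-\lambda w$, with equality on the support of $\beta$. Let $\cE_S$ consist of all $r\in\R_+^d$ for which a KKT point of least norm has support $S$. Then $\{\hat S=S\}=\{\hat r\in\cE_S\}$ and $\{j\in\hat S\}=\{\hat r\in\bigcup_{S\ni j}\cE_S\}$. In general, we condition on
\[
E=\{\hat r\in\cE\}
\]
for a deterministic Borel region $\cE$ that may depend on $n$.

\begin{definition}
A sequence of regions is \emph{tame} if, for some $L$ independent of $n$, each is a Boolean combination of at most $L$ polynomial inequalities of degree at most $L$ in $(H,M)$.
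\end{definition}

By the Tarski--Seidenberg theorem, a first-order formula in real polynomial inequalities is equivalent to one without quantifiers \citep{bcr}. Apply it with $(H,M,\lambda w)$ as free variables. For fixed $p$, both kinds of HSIC-Lasso region are then seen to be tame, for arbitrary sequences $\lambda_n$ and $w_n$.

\subsection{Reweighting and the Pivot}
The polyhedral lemma moves a Gaussian statistic along a line and records where the selection is unchanged. We move a vector of counts instead.

\begin{definition}
A \emph{design} divides the sample by index into a \emph{pilot}, which may be empty, and $m$ \emph{units} of a common size, one or two. Given the pilot, each unit independently receives one of $K$ labels through the same, possibly randomised, rule. The vector $N$ of label counts lies in $\cK=\{k\in\mathbb N_0^K:\sum_ck_c=m\}$. The design also specifies a law $\pi$ on $\cK$ and an ordering $T\colon\cK\to\R$, both determined by the pilot and a statistic $\sigma(N)$. We call $\pi$ \emph{correct} if it is the conditional law of $N$ given the pilot and $\sigma(N)$.
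\end{definition}

Correctness of $\pi$ will express the hypothesis under test. The design plays no part in the selection, which uses all $n$ observations.

For $k\in\cK$, define a probability measure $\hat Q_k$ as follows. Pilot observations have weight $1/n$, and observations in a unit with label $c$ have weight $k_c/(nN_c)$. For each label with $N_c=0$, add $k_c$ copies of the first unit, with weight $1/n$ per observation. Given a tolerance $\eta\in(0,1)$, put
\begin{gather*}
t=\log\frac{(p+2)^2(n+1)^K}{\eta},\qquad
v(k)=\sum_{c:N_c>0}\frac{k_c|k_c-N_c|}{N_c},\qquad e(k)=\sum_{c:N_c=0}k_c,\\
\eps(k)=\frac6n\Big[(1+\sqrt{2t})\sqrt{v(k)}+2e(k)\Big].
\end{gather*}

\begin{lemma}[Reweighting lemma]\label{lem:rw}
The data and labels can be realised together with random probability measures $(Q_k)_{k\in\cK}$ such that $Q_N=\hat P$, the family $(Q_k)$ is independent of $N$ given the pilot, and the event
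\[
\Omega=\{3\|\hat Q_k-Q_k\|\le\eps(k)\text{ for all }k\in\cK\}
\]
has probability at least $1-\eta$.
\end{lemma}

Hence selection truncates the law of $N$ to the unobserved set $A^*=\{k:r(Q_k)\in\cE\}$. Its observable counterparts are
\begin{gather*}
\hat A=\{k:r(\hat Q_k)\in\cE\},\\
A^-=\{k:B(r(\hat Q_k),\eps(k))\subseteq\cE\},\qquad
A^+=\{k:B(r(\hat Q_k),\eps(k))\cap\cE\ne\emptyset\}.
\end{gather*}
On $E$ they all contain $N$, since $\hat Q_N=\hat P$ and $\eps(N)=0$.

\begin{definition}
Let $V\sim\mathrm{Unif}(0,1)$ be independent of everything else, let $\omega(k)=\one\{T(k)>T(N)\}+V\one\{T(k)=T(N)\}$, and set
\[
\Pi(A,A')=\frac{\sum_{k\in A}\pi(k)\omega(k)}{\sum_{k\in A}\pi(k)\omega(k)+\sum_{k\in A'}\pi(k)(1-\omega(k))}.
\]
On $E$, the \emph{reweighting pivot} is $\hat U=\Pi(\hat A,\hat A)$. Its \emph{corrected versions} are $U^+=\Pi(A^+,A^-)$ and $U^-=\Pi(A^-,A^+)$.
\end{definition}

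Note that $U^-\le\hat U\le U^+$. Write $\bar\phi_a=\phi_a-P\phi_a$. We call $P$ \emph{regular} if the product of its marginals is absolutely continuous with respect to $P$, and none of $\phi_0$ and $f_a=\langle C_{aa}(P),\bar\phi_a\otimes\bar\phi_a\rangle$, $a\ge1$, is a.s.\ constant. A positive joint density ensures the first condition. The condition on $f_a$ says that $M_{aa}(\hat P)$ has positive asymptotic variance.

\begin{theorem}\label{th:main}
Suppose that $\pi$ is correct.
\begin{enumerate}
\item[(a)] Fix $p$ and any distribution $P$. Let the data have law $P$ or, more generally, $P^{(n)}=(1+s_nh)P$, where $h$ is bounded, $Ph=0$ and $s_n\to0$. If the regions are tame, $\liminf\Pr(E)>0$ and $K^{3/2}\log n=o(\sqrt n)$, then
\[
\hat U\mid E\ \toD\ \mathrm{Unif}(0,1).
\]
\item[(b)] For every $n$, $p$, distribution and region with $\Pr(E)>0$, and all $\alpha_1,\alpha_2\ge0$,
\[
\Pr(U^+\le\alpha_1\text{ or }U^-\ge1-\alpha_2\mid E)\le\alpha_1+\alpha_2+\eta/\Pr(E).
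\]
\item[(c)] In the setting of (a), let $P$ be regular, $\eta\to0$ and $t\sqrt K=o(\sqrt n)$. Then $U^+-U^-\to0$ in probability given $E$, so both corrected versions are asymptotically uniform.
\end{enumerate}
\end{theorem}

Part (a) allows any mixture of dependent and independent pairs of variables. Some entries of $(H,M)$ may thus fluctuate on the scale $n^{-1/2}$ and others on the scale $1/n$, and the user need not know which. For bounded $K$, part (c) allows $\eta=\exp(-n^{\gamma})$ with any $0<\gamma<1/2$. One procedure is then asymptotically exact and also protects against very rare selection events.

The proof compares all three statistics with the exactly uniform $\Pi(A^*,A^*)$. The different scales are handled by writing the selection event through polynomials of one Hilbert-space-valued mean. These polynomials lie in a fixed finite-dimensional space, so they converge along subsequences after normalisation. All proofs are in the appendix.

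Several ingredients have precedents. Truncating a discrete conditional law, as in a selective Fisher test, goes back to \citet{fithian}. \citet{liu} rerun a selection rule on bootstrap samples to estimate selection probabilities within a Gaussian approximation. Our coupling is the stack model familiar from bandit theory \citep{lattimore}, and the tolerance $\eta$ is used in the spirit of \citet{berger}.

\subsection{Inference Targets}
\paragraph{Table design.} To test whether $X^{(j)}$ and $Y$ are independent, partition their ranges into finitely many fixed cells. Use no pilot, and label each observation by its pair of cells. Then $N$ is a contingency table. Let $\sigma(N)$ be its margins and $\pi$ the multiple hypergeometric law, that is, the law of the table after a uniform permutation of the responses. Under the hypothesis, $\pi$ is correct however the other features depend on $(X^{(j)},Y)$. Any ordering may be used, such as the HSIC of the table. Simply permuting the data and rerunning the selection would break the dependence with the other features, which reweighting preserves within each cell.

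\paragraph{Binomial design.} To obtain pivots for numerical targets, form $m=\lfloor n/4\rfloor$ pairs and use the remaining observations as the pilot. From the pilot, choose $u=(u_{ab})$ with $\sum\|u_{ab}\|\le1$. Give the pair $(Z,Z')$ label $1$ with probability
\[
\frac12+\frac18\sum_{a\le b}\big\langle u_{ab},(\phi_a(Z)-\phi_a(Z'))\otimes(\phi_b(Z)-\phi_b(Z'))\big\rangle\in[0,1],
\]
and label $0$ otherwise. Identify $N$ with the number of ones and take $T(k)=k$. Given the pilot,
\[
N\sim\mathrm{Bin}\big(m,\tfrac12+\tfrac\vt4\big),\qquad\vt=\langle u,C\rangle=\sum\langle u_{ab},C_{ab}\rangle\in[-1,1],
\]
where $C$ collects the population operators. Each hypothesised value $\vt_0\in[-1,1]$ gives truncated binomial statistics $\hat U(\vt_0)$ and $U^\pm(\vt_0)$. Learning a direction on part of the sample follows \citet{kubler22} and \citet{shekhar}; such pair contrasts are used by \citet{podkopaev}.

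For a differentiable target $\psi(C)$ and the pilot estimate $\tilde C$, take $g=\sum\|\nabla_{ab}\psi(\tilde C)\|$ and $u=\nabla\psi(\tilde C)/g$. A hypothesised value $\psi_0$ is converted into
\[
\vt_0=\langle u,\tilde C\rangle+(\psi_0-\psi(\tilde C))/g,
\]
clipped to $[-1,1]$. If these expressions are undefined, put $u=0$ and $\vt_0=0$. For $\psi=\sqrt{H_j}$, this is simply $u_{0j}=\tilde C_{0j}/\|\tilde C_{0j}\|$ and $\vt_0=\psi_0$. We obtain pivots for the population versions of both targets of \citet{freidling}.

\begin{corollary}\label{cor:targets}
Fix $p$ and $P$, let the regions be tame and $\liminf\Pr(E)>0$. At the true value of the target, $\hat U(\vt_0)\mid E\toD\mathrm{Unif}(0,1)$
\begin{enumerate}
\item[(i)] for the HSIC-target, parametrised as $\sqrt{H_j}$, under every $P$, including $H_j=0$;
\item[(ii)] for the partial target $(M_{SS}^{-1}H_S)_j$, $j\in S$, if $M_{SS}$ is invertible and $H_j>0$.
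\end{enumerate}
\end{corollary}

\subsection{Practical Applications}
\subsubsection{Screening and Hyper-parameter Choice}
For fixed $p$, any semi-algebraic rule in $(H,M)$ of bounded complexity gives tame regions. This includes screening by the largest $H_j$. It also includes cross-validating $\lambda$ over the rows of the Cholesky form of the problem, with fixed folds, a grid of fixed size and a semi-algebraic tie-breaking rule. \citet{freidling} reserve a separate fold for these steps and name tuning on the same data as an open issue. Here it suffices to rerun the whole rule at each $r(\hat Q_k)$.

\subsubsection{Computational Costs}
Every $M(\hat Q_k)$ is a Gram matrix, so no projection onto positive definite matrices is needed. In the binomial design, $(H,M)(\hat Q_k)$ is a quartic polynomial in $k$. Five evaluations determine it, and $\hat A$ then takes at most $m+1$ runs of the selection rule, shared by all $\vt_0$. In the table design, the sums can be approximated by sampling tables.

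The sets $A^\pm$ are harder to compute, but Theorem~\ref{th:main}(b) persists if $A^+$ is enlarged or $A^-$ is reduced, keeping $N$. For example, since $M$ has non-negative entries, every KKT point satisfies $\beta_l\le(H_l-\lambda w_l)_+/M_{ll}$. Feature $j$ is therefore selected throughout a box with positive $M_{ll}$ if
$H_j-\lambda w_j>\sum_{l\ne j}M_{jl}(H_l-\lambda w_l)_+/M_{ll}$
holds at its least favourable corner.

\section{Type-I Error and Power}
Uniformity alone says nothing about power, so we now study what each design can detect. Throughout, $\alpha\in(0,1)$.

\subsection{Finite-Sample Bounds}
In the binomial design, let
\[
I=\{\vt_0\in[-1,1]:U^+(\vt_0)>\alpha/2,\ U^-(\vt_0)<1-\alpha/2\}.
\]
By Theorem~\ref{th:main}(b), $\Pr(\vt\notin I\mid E)\le\alpha+\eta/\Pr(E)$. Put $\delta=40(t/n)^{3/4}$ and $E^\circ=\{B(\hat r,\delta)\subseteq\cE\}$. Let $\rho$ be the probability that $B(\hat r,\delta)$ meets both $\cE$ and its complement, so that $\Pr(E\setminus E^\circ)\le\rho$.

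\begin{theorem}\label{th:rate}
There is a universal constant $c$ such that the following hold in the binomial design, for every distribution, dimension and region with $\Pr(E)>0$, provided $t\le n/600$.
\begin{enumerate}
\item[(a)] For $U\in\{\hat U(\vt),U^+(\vt),U^-(\vt)\}$,
\[
\sup_{0\le y\le1}|\Pr(U\le y\mid E)-y|\le2\sqrt{(\rho+3\eta)/\Pr(E)} .
\]
\item[(b)] For all $x>0$,
\[
\Pr\big(E^\circ,\ I\not\subseteq[\vt-x/\sqrt n,\vt+x/\sqrt n]\big)\le c/(\alpha x)+2\eta .
\]
\item[(c)] For the HSIC-target, the test that rejects $H_j=0$ when $0\notin I$ has conditional level at most $\alpha+\eta/\Pr(E)$. If $H_j>0$, then
\[
\Pr(E^\circ,\ 0\in I)\le\frac{c}{\alpha\sqrt{nH_j}}+2\eta .
\]
Moreover, let $R=3\big(1+\sqrt{2\log(3/\eta)}\big)\sqrt{2/n}$. The interval $[\inf_I\vt_0^2,\ \sup_I\vt_0^2+R^2]$ covers $H_j$ with conditional probability at least $1-\alpha-2\eta/\Pr(E)$. Whenever $I\subseteq[\vt-x/\sqrt n,\vt+x/\sqrt n]$, its length is at most $4x\sqrt{H_j/n}+x^2/n+R^2$.
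\end{enumerate}
\end{theorem}

The width $\delta$ is of smaller order than the sampling scale $n^{-1/2}$ of $\hat r$ as long as $\log(p/\eta)=o(n^{1/3})$. If this holds in the setting of Theorem~\ref{th:main}(c), then $\rho\to0$ by \eqref{eq:box} below. The conditional power then tends to one as soon as $nH_j\to\infty$.

No test can improve on this rate. Let $X^{(j)}$ and $Y$ each take two values, coded $\pm1$ and separated by the kernels, with joint probabilities $(1+sxy)/4$. Let the other features be independent of them. Then $H_j$ is proportional to $s^2$, and the $\chi^2$-divergence of the sample from the case $s=0$ is $(1+s^2)^n-1$. If $nH_j\to0$, the two laws merge in total variation, and they also do so given any event of non-vanishing probability.

The proof of (b) counts points. A typical member of any subset of $\{0,\dots,m\}$ of non-negligible probability has many neighbours in that subset on both sides, and these exclude distant values of $\vt_0$.

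\subsection{Local Power Envelope}
The pilot and the random labels can cost a constant factor in efficiency. The table design loses nothing in the following sense.

Fix $P$ under which $X^{(j)}$ and $Y$ are independent. For $g\in L^2(P)$, define the interaction
\[
g^\cI=\E[g\mid X^{(j)},Y]-\E[g\mid X^{(j)}]-\E[g\mid Y]+Pg,
\]
and let $g_n$ be the conditional mean of $g$ given the cell of the table. Call a sequence of tests $\varphi_n$ \emph{locally exact} if $\E[\varphi_n\mid E]\to\alpha$ under every sequence of laws that satisfy the independence hypothesis and have $P$-density $1+(g+o(1))/\sqrt n$. Here $g$ is bounded and $o(1)$ refers to the sup-norm.

\begin{theorem}\label{th:eff}
Fix $p$, let the regions be tame and let $\liminf\Pr(E)>0$ under $P$. Use nested partitions that generate the Borel $\sigma$-fields, with $K^{3/2}\log n=o(\sqrt n)$. Let $h$ be bounded with $Ph=0$ and $h^\cI\ne0$, and take $T(k)=\sum_ck_ch_n^\cI(c)$. Then $\one\{\hat U\le\alpha\}$ is locally exact, and every locally exact $\varphi_n$ satisfies
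\[
\limsup_{n\to\infty}\big(\E[\varphi_n\mid E]-\Pr(\hat U\le\alpha\mid E)\big)\le0\quad\text{under }(1+h/\sqrt n)P .
\]
Under the additional conditions of Theorem~\ref{th:main}(c), the same holds for $U^+$.
\end{theorem}

As with any power envelope, the optimal ordering depends on $P$ and the alternative, while the level guarantees hold for every ordering. The proof shows that, in the limit experiment, the pivot conditions only on the selection and the sufficient statistic for the nuisance parameter. The optimality argument of \citet{fithian} then applies.

\section{Discussion and Outlook}
Selective inference for HSIC-Lasso does not require asymptotically Gaussian HSIC-estimates. Our results concern the original estimator and make no new claim about the block and incomplete variants.

Asymptotic exactness is proved for fixed $p$. In growing dimension, the level guarantee still holds, but our bounds on exactness and power involve the boundary probability $\rho$. Controlling $\rho$ for general high-dimensional distributions remains open. The kernels must be fixed in advance, so a bandwidth chosen from the same sample is not covered. The binomial design uses auxiliary randomness at the inference step. Lastly, the constants in $\eps(k)$ and $\delta$ are not optimised, and $U^\pm$ may be very conservative at moderate $n$. We report no experiments, and a numerical study of $\hat U$ is a natural next step.

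\begin{thebibliography}{99}\small
\bibitem[Bakshi et~al.(2026)]{bakshi} Bakshi, S., Gao, L., Gao, Z., and Panigrahi, S. Flexible inference for winners with conditional validity. arXiv:2607.18545, 2026.
\bibitem[Berger and Boos(1994)]{berger} Berger, R.~L. and Boos, D.~D. P values maximized over a confidence set for the nuisance parameter. \emph{JASA}, 89, 1994.
\bibitem[Berk et~al.(2013)]{berk} Berk, R., Brown, L., Buja, A., Zhang, K., and Zhao, L. Valid post-selection inference. \emph{Ann. Statist.}, 41, 2013.
\bibitem[Bochnak et~al.(1998)]{bcr} Bochnak, J., Coste, M., and Roy, M.-F. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem[Cox(1975)]{cox} Cox, D.~R. A note on data-splitting for the evaluation of significance levels. \emph{Biometrika}, 62, 1975.
\bibitem[Fithian et~al.(2014)]{fithian} Fithian, W., Sun, D., and Taylor, J. Optimal inference after model selection. arXiv:1410.2597, 2014.
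\bibitem[Freidling et~al.(2021)]{freidling} Freidling, T., Poignard, B., Climente-Gonz\'alez, H., and Yamada, M. Post-selection inference with HSIC-Lasso. \emph{ICML}, PMLR 139:3439--3448, 2021. arXiv:2010.15659.
\bibitem[Gretton et~al.(2005)]{gretton} Gretton, A., Bousquet, O., Smola, A., and Sch\"olkopf, B. Measuring statistical dependence with Hilbert--Schmidt norms. \emph{ALT}, 2005.
\bibitem[Hoeffding(1951)]{hoeffding} Hoeffding, W. A combinatorial central limit theorem. \emph{Ann. Math. Statist.}, 22, 1951.
\bibitem[K\"ubler et~al.(2020)]{kubler20} K\"ubler, J.~M., Jitkrittum, W., Sch\"olkopf, B., and Muandet, K. Learning kernel tests without data splitting. \emph{NeurIPS}, 2020.
\bibitem[K\"ubler et~al.(2022)]{kubler22} K\"ubler, J.~M., Jitkrittum, W., Sch\"olkopf, B., and Muandet, K. A witness two-sample test. \emph{AISTATS}, 2022.
\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore} Lattimore, T. and Szepesv\'ari, C. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
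\bibitem[Lee et~al.(2016)]{lee} Lee, J.~D., Sun, D.~L., Sun, Y., and Taylor, J.~E. Exact post-selection inference, with application to the lasso. \emph{Ann. Statist.}, 44, 2016.
\bibitem[Leeb and P\"otscher(2005)]{leeb} Leeb, H. and P\"otscher, B.~M. Model selection and inference: facts and fiction. \emph{Econometric Theory}, 21, 2005.
\bibitem[Lim et~al.(2020)]{lim} Lim, J.~N., Yamada, M., Jitkrittum, W., Terada, Y., Matsui, S., and Shimodaira, H. More powerful selective kernel tests for feature selection. \emph{AISTATS}, 2020.
\bibitem[Liu et~al.(2022)]{liu} Liu, S., Markovic-Voronov, J., and Taylor, J. Black-box selective inference via bootstrapping. arXiv:2203.14504, 2022.
\bibitem[Markovic et~al.(2017)]{markovic} Markovic, J., Xia, L., and Taylor, J. Unifying approach to selective inference with applications to cross-validation. arXiv:1703.06559, 2017.
\bibitem[Nualart(2006)]{nualart} Nualart, D. \emph{The Malliavin Calculus and Related Topics}. Springer, 2nd edition, 2006.
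\bibitem[Perry et~al.(2026)]{perry} Perry, R., Panigrahi, S., and Witten, D. Post-selection inference for penalized M-estimators via score thinning. arXiv:2601.13514, 2026.
\bibitem[Podkopaev et~al.(2023)]{podkopaev} Podkopaev, A., Bl\"obaum, P., Kasiviswanathan, S., and Ramdas, A. Sequential kernelized independence testing. \emph{ICML}, 2023.
\bibitem[Shekhar et~al.(2023)]{shekhar} Shekhar, S., Kim, I., and Ramdas, A. A permutation-free kernel independence test. \emph{JMLR}, 24, 2023.
\bibitem[Slim et~al.(2019)]{slim} Slim, L., Chatelain, C., Azencott, C.-A., and Vert, J.-P. kernelPSI: a post-selection inference framework for nonlinear variable selection. \emph{ICML}, 2019.
\bibitem[Tian and Taylor(2017)]{tian17} Tian, X. and Taylor, J. Asymptotics of selective inference. \emph{Scand. J. Statist.}, 44, 2017.
\bibitem[Tian and Taylor(2018)]{tian18} Tian, X. and Taylor, J. Selective inference with a randomized response. \emph{Ann. Statist.}, 46, 2018.
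\bibitem[Tibshirani et~al.(2018)]{tibs} Tibshirani, R.~J., Rinaldo, A., Tibshirani, R., and Wasserman, L. Uniform asymptotic inference and the bootstrap after model selection. \emph{Ann. Statist.}, 46, 2018.
\bibitem[Yamada et~al.(2014)]{yamada14} Yamada, M., Jitkrittum, W., Sigal, L., Xing, E.~P., and Sugiyama, M. High-dimensional feature selection by feature-wise kernelized Lasso. \emph{Neural Computation}, 26, 2014.
\bibitem[Yamada et~al.(2018)]{yamada18} Yamada, M., Umezu, Y., Fukumizu, K., and Takeuchi, I. Post selection inference with kernels. \emph{AISTATS}, 2018.
\bibitem[Zhang et~al.(2018)]{zhang} Zhang, Q., Filippi, S., Gretton, A., and Sejdinovic, D. Large-scale kernel methods for independence testing. \emph{Stat. Comput.}, 28, 2018.
\end{thebibliography}

\appendix
\section{Proofs}
Probability spaces are completed, so that the events involving $A^\pm$ are measurable.

\subsection{Intermediary Results}
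Let $\xi_i$ be independent elements of the unit ball of a separable Hilbert space, and let $a_i\in\R$. The norm below has mean at most $\|a\|_2$ and bounded differences $2|a_i|$. McDiarmid's inequality therefore gives
\begin{equation}\label{eq:conc}
\Pr\Big(\Big\|\sum_ia_i(\xi_i-\E\xi_i)\Big\|>(1+\sqrt{2s})\|a\|_2\Big)\le e^{-s},\qquad s>0.
\end{equation}

By a polynomial on a Hilbert space we mean a finite sum of bounded multilinear forms evaluated on the diagonal. Such a function is Lipschitz on bounded sets.

\begin{lemma}\label{lem:poly}
Let $G$ be a centred Gaussian element of a separable Hilbert space with injective covariance, and let $\mathcal Q$ be a finite-dimensional space of polynomials. Let each set $\cB_n$ be determined by the signs, in $\{-,0,+\}$, of $L$ members of $\mathcal Q$. Every subsequence has a further subsequence, and a Borel set $\cB$ with $\Pr(G\in\partial\cB)=0$, for which the following holds. If $\xi_n\toD G$ and $\zeta_n=o_P(1)$, then with probability tending to one
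\[
\one_{\cB_n}(\xi)=\one_\cB(\xi_n)\quad\text{for all $\xi$ with }\|\xi-\xi_n\|\le\zeta_n .
\]
\end{lemma}

\begin{proof}
We first recall why $q(G)\ne0$ a.s.\ for every non-zero polynomial $q$, by induction on the degree. Constants are clear. Otherwise, $\partial_iq$ is a non-zero polynomial for some direction $i$ of an eigenbasis of the covariance, so $\partial_iq(G)\neq0$ a.s. Given the other coordinates, $q$ is then a.s.\ a non-constant polynomial in the $i$-th coordinate. That coordinate is independent of the others and has a density, which proves the claim.

Now normalise the non-zero defining polynomials to unit norm in $\mathcal Q$. Pass to a subsequence on which the admitted sign patterns are fixed and each of the $L$ polynomials is either always zero or converges to a non-zero limit. The convergence is uniform on bounded sets. Define $\cB$ by the limits. Its boundary lies in the zero sets of the non-zero limits, which are null.

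Let $q_n\to q\ne0$ be one of these sequences. By tightness, $\sup_{\|\xi-\xi_n\|\le\zeta_n}|q_n(\xi)-q(\xi_n)|=o_P(1)$. Also $q(\xi_n)\toD q(G)$, which has no atom at zero. Hence $q_n$ has the sign of $q(\xi_n)$ throughout the ball with probability tending to one.
\end{proof}

In particular, along the full sequence, $\one_{\cB_n}$ is constant on that ball with probability tending to one.

\subsection{Proof of Lemma~\ref{lem:rw}}
Condition on the pilot and draw the $m$ labels from their marginal law. Independently, draw for each $c$ a stack of $m$ i.i.d.\ units from the law of a unit given label $c$. For a label of probability zero, use the unconditional law. Let the $i$-th unit of the sample be the first unused entry in the stack of its label. This reproduces the joint law of units and labels.

Let $Q_k$ be the empirical measure of the pilot and the first $k_c$ units of each stack $c$. Then $Q_N=\hat P$, and $(Q_k)$ is independent of $N$ given the pilot.

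Condition on the labels too. If $N_c>0$, the $i$-th unit of stack $c$ enters the part of $n(\hat Q_k-Q_k)$ belonging to label $c$ with coefficient
\[
a_{ci}=\frac{k_c}{N_c}\one\{i\le N_c\}-\one\{i\le k_c\},\qquad\text{where}\qquad
\sum_ia_{ci}=0,\quad\sum_ia_{ci}^2=\frac{k_c|k_c-N_c|}{N_c}.
\]
Fix one of the maps $\phi_a$ or $\phi_a\otimes\phi_b$. Its sum over a unit has norm at most $2$, and the means cancel within each stack. By \eqref{eq:conc}, the labels with $N_c>0$ together contribute at most $2(1+\sqrt{2t})\sqrt{v(k)}$ in norm, except with probability $e^{-t}$. The other labels contribute at most $4e(k)$. A union bound over at most $(p+2)^2$ maps and $(n+1)^K$ vectors $k$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{th:main}}
Let $\cS$ be generated by the pilot, the stacks and $\sigma(N)$. Then $A^*$, $T$ and $\pi$ are $\cS$-measurable, $N$ has law $\pi$ given $\cS$, and $E=\{N\in A^*\}$. By the randomised probability integral transform, $U^*=\Pi(A^*,A^*)$ is exactly uniform given $\cS$ and $E$.

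\paragraph{Part (b).} On $\Omega$, inequality \eqref{eq:lip} gives $A^-\subseteq A^*\subseteq A^+$. Since $\Pi$ increases in its first argument and decreases in its second, $U^-\le U^*\le U^+$ on $\Omega\cap E$. The claim follows from $\Pr(\Omega^c)\le\eta$.

\paragraph{A perturbation bound.} For non-negative numbers with $x+y>0$ and $x^*+y^*>0$,
\[
\Big|\frac x{x+y}-\frac{x^*}{x^*+y^*}\Big|=\frac{|x(y^*-y)+y(x-x^*)|}{(x+y)(x^*+y^*)}\le\frac{\max(|x-x^*|,|y-y^*|)}{x^*+y^*}.
\]
Let $U=\Pi(A,A')$ be computed with a law $\pi'$ in place of $\pi$, and put $D=(A\triangle A^*)\cup(A'\triangle A^*)$. Then, on $E$,
\begin{equation}\label{eq:pert}
|U-U^*|\le\frac{\pi(D)+\|\pi'-\pi\|_1}{\pi(A^*)} .
\end{equation}
As $\Pr(E\mid\cS)=\pi(A^*)$, we have $\Pr(E,\pi(A^*)\le y)\le y$ for all $y>0$. So $\one_E|U-U^*|=o_P(1)$ whenever the numerator in \eqref{eq:pert} is $o_P(1)$.

\paragraph{A second draw.} Given everything so far, draw $N'$ from $\pi$. Given $\cS$, it has the same law as $N$, so $Q_{N'}$ has the law of $\hat P$. We claim that $t\sqrt K=o(\sqrt n)$ implies
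\begin{equation}\label{eq:small}
\sqrt n\,\eps(N')=o_P(1).
\end{equation}
Given the pilot, $N$ and $N'$ are both multinomial with the same probabilities $\theta_c$. Thus $\Delta=N'-N$ satisfies $\E\Delta_c^2\le4m\theta_c$ and $\E\|\Delta\|_1\le2\sqrt{nK}$. Moreover,
\[
v(N')\le\|\Delta\|_1+\sum_{c:N_c>0}\Delta_c^2/N_c .
\]
Call $c$ large if $m\theta_c\ge16\log n$. By Chernoff's bound, all large labels have $N_c\ge m\theta_c/2$, except with probability $K/n^2$. On that event, their contribution to the last sum is bounded by a variable of mean at most $8K$, and they do not contribute to $e(N')$. The contributions of the other labels to the last sum and to $e(N')$ are each at most the sum of their $\Delta_c^2$, which has mean at most $64K\log n$. Since $K\log n\le t=o(\sqrt n)$, we get $v(N')=O_P(\sqrt{nK})$ and $e(N')=o_P(\sqrt n)$. This proves \eqref{eq:small}.

\paragraph{Part (a).} As $\hat U$ does not involve $\eta$, we may take $\eta=1/n$. Then \eqref{eq:small} holds. Collect all $\phi_a$ and $\phi_a\otimes\phi_b$ in one bounded map $F$ into their Hilbert sum. Let $\mathcal F$ be the orthogonal complement of the kernel of the covariance of $F$ under $P$. Then $F-PF\in\mathcal F$ almost surely under $P$, and hence under $P^{(n)}$. Therefore
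\[
\xi_n=\sqrt n(Q_{N'}-P^{(n)})F\quad\text{and}\quad\hat\xi_n=\sqrt n(\hat Q_{N'}-P^{(n)})F
\]
lie in $\mathcal F$. By Lemma~\ref{lem:rw} and \eqref{eq:small}, $\|\hat\xi_n-\xi_n\|=o_P(1)$.

We have $\xi_n\toD G$, where $G$ has the covariance of $F$ under $P$, which is injective on $\mathcal F$. Indeed, finite-dimensional projections converge by the Lindeberg--Feller theorem. The second moment of the remaining coordinates is at most $1+|s_n|\|h\|_\infty$ times its value under $P$, which gives tightness.

The entries of $(H,M)(Q)$ are polynomials in $QF$. Substitute
\[
QF=PF+s_nP(hF)+n^{-1/2}\xi .
\]
Each of the finitely many monomials of degree at most $L$ in $(H,M)$ becomes a polynomial in the two scalars $s_n$ and $n^{-1/2}$. Its coefficients are polynomials in $\xi\in\mathcal F$ that do not depend on $n$. Let $\mathcal Q$ be the span of all these coefficients. By tameness, the condition $r(Q)\in\cE$ reads $\xi\in\cB_n$, with $\cB_n$ as in Lemma~\ref{lem:poly}. Consequently,
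\[
\E\,\pi(\hat A\triangle A^*)=\Pr\big(\one_{\cB_n}(\hat\xi_n)\ne\one_{\cB_n}(\xi_n)\big)\to0 .
\]
By \eqref{eq:pert} and $\liminf\Pr(E)>0$, we have $\hat U-U^*\to0$ in probability given $E$.

\paragraph{Part (c).} We show that, for any radii $\zeta_n=o_P(n^{-1/2})$,
\begin{equation}\label{eq:box}
\Pr\big(\one_\cE\text{ is constant on }B(r(Q_{N'}),\zeta_n)\big)\to1 .
\end{equation}
This suffices. On $\Omega$ we have $B(r(\hat Q_k),\eps(k))\subseteq B(r(Q_k),2\eps(k))$, so \eqref{eq:small} and \eqref{eq:box} give $\E\,\pi(A^+\setminus A^-)\to0$. Then \eqref{eq:pert} applies to both $U^+$ and $U^-$.

Let $\mathcal H_a$ be the orthogonal complement of the kernel of $C_{aa}(P)$. It is non-zero by regularity. We now work in $\bigoplus_{a<b}(\mathcal H_a\otimes\mathcal H_b)\oplus\R^p$ with
\[
\xi'_n=\sqrt n\Big(\big(C_{ab}(Q_{N'})-C_{ab}(P^{(n)})\big)_{a<b},\ \big(M_{aa}(Q_{N'})-M_{aa}(P^{(n)})\big)_{a\ge1}\Big).
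\]
By the delta method, $\xi'_n$ converges to a centred Gaussian element with the covariance of $((\bar\phi_a\otimes\bar\phi_b)_{a<b},(2f_a)_{a\ge1})$ under $P$. To see that this covariance is injective, suppose that
\[
\sum_{a<b}\langle u_{ab},\bar\phi_a\otimes\bar\phi_b\rangle+\sum_{a\ge1}u_af_a
\]
is $P$-a.s.\ constant. It is then also a.s.\ constant under the product of the marginals. Under that law the summands are uncorrelated, with variances $\langle u_{ab},(C_{aa}\otimes C_{bb})u_{ab}\rangle$ and $u_a^2\operatorname{Var}f_a$. All coefficients must therefore vanish.

The centring terms in $\xi'_n$ are polynomials in $s_n$. As in part (a), the region is thus described by boundedly many members of a fixed finite-dimensional space of polynomials in these coordinates. Every point of $B(r(Q_{N'}),\zeta_n)$ arises from a vector within distance $O(\sqrt n(\zeta_n+\zeta_n^2))=o_P(1)$ of $\xi'_n$. To find it, rescale each $C_{ab}(Q_{N'})$ to the required norm, in any direction if it is zero, and adjust each $M_{aa}$. Lemma~\ref{lem:poly} now gives \eqref{eq:box}.\qed

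\subsection{Proof of Corollary~\ref{cor:targets}}
If $H_j=0$ in (i), then $\vt_0=\vt=0$ and Theorem~\ref{th:main}(a) applies. In all other cases, $\psi$ is smooth near $C$ and has a non-zero gradient. For (ii), this is because $\nabla_{0j}\psi=2(M_{SS}^{-1})_{jj}C_{0j}\ne0$. Since $\tilde C-C=O_P(n^{-1/2})$, Taylor's theorem gives, before clipping,
\[
\vt_0-\vt=\big(\psi(C)-\psi(\tilde C)-\langle\nabla\psi(\tilde C),C-\tilde C\rangle\big)/g=O_P(1/n).
\]
Clipping can only reduce this difference. Both success probabilities lie in $[1/4,3/4]$, so by Pinsker's inequality the two binomial laws have $\ell_1$-distance $O_P(n^{-1/2})$. The set $\hat A$ does not depend on $\vt_0$, and we have shown that $\pi(\hat A\triangle A^*)=o_P(1)$. Apply \eqref{eq:pert}.\qed

\subsection{Proof of Theorem~\ref{th:rate}}
The value of $c$ may change between lines. Put $\theta=1/2+\vt/4$, $\pi=\mathrm{Bin}(m,\theta)$ and $\cT=\{k:|k-m\theta|\le\sqrt{mt/2}\}$. Hoeffding's inequality gives $\pi(\cT^c)\le2e^{-t}\le\eta$. Hence $\Omega'=\Omega\cap\{N\in\cT\}$ has probability at least $1-2\eta$.

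The assumptions imply $2\le t\le m/128$. On $\Omega'$, both $N$ and $m-N$ are therefore at least $m/8$. If $|k-N|\le\sqrt{2mt}$, which is at most $m/8$, then $e(k)=0$ and $v(k)\le3|k-N|\le3\sqrt{nt/2}$. It follows that
\[
\eps(k)\le\frac6n\cdot3\sqrt{t/2}\cdot\sqrt3\,(nt/2)^{1/4}\le\delta/2 .
\]
Thus, on $\Omega'$,
\begin{equation}\label{eq:incl}
B(r(\hat Q_k),\eps(k))\subseteq B(r(Q_k),\delta)\quad\text{whenever }|k-N|\le\sqrt{2mt}.
\end{equation}

\paragraph{Part (a).} Let $D^*$ consist of $\cT^c$ and all $k$ for which $B(r(Q_k),\delta)$ meets both $\cE$ and its complement. This set is $\cS$-measurable, and $\E\,\pi(D^*)\le\rho+\eta$. On $\Omega'$, it contains $A^+\setminus A^-$ by \eqref{eq:incl}. From \eqref{eq:pert} and $\Pr(E\mid\cS)=\pi(A^*)$, we get
\[
\E\big[\one_E|U-U^*|\big]\le2\eta+\E\big[\one_E\,\pi(D^*)/\pi(A^*)\big]\le\rho+3\eta .
\]
By Markov's inequality, the supremum in (a) is at most $z+(\rho+3\eta)/(z\Pr(E))$ for every $z>0$. Optimise over $z$.

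\paragraph{Part (b).} Let $y=x/25$. The claim is trivial unless $1\le y\le\sqrt m$. Put
\[
\gamma=y/\sqrt m,\qquad J=\lfloor\sqrt m\rfloor,\qquad\nu=\lceil4/(\alpha\gamma)\rceil,\qquad A^\circ=\{k:B(r(Q_k),\delta)\subseteq\cE\}.
\]
Then $A^\circ$ is $\cS$-measurable and $E^\circ=\{N\in A^\circ\}$. Call $k\in A^\circ$ \emph{exposed} if $[k-J,k-1]$ or $[k+1,k+J]$ contains fewer than $\nu$ points of $A^\circ$.

Divide the integers into blocks of length $J$. Each block has at most $2\nu$ exposed points, since only its first $\nu$ and last $\nu$ points of $A^\circ$ can be exposed. The law $\pi$ is unimodal, with $\max_k\pi(k)\le c/\sqrt m$. Apart from the three central blocks, its maximum on a block is at most its average on the next block towards the mode. Hence
\[
\Pr(N\text{ is exposed}\mid\cS)\le2\nu\big(1/J+3c/\sqrt m\big)\le c'/(\alpha y)
\]
for a universal $c'$. Chebyshev's inequality gives $\Pr(|N/m-\theta|>\gamma)\le1/(4y^2)$.

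Suppose that $\Omega'\cap E^\circ$ occurs and neither of these two events does. By \eqref{eq:incl}, $A^-$ has at least $\nu$ points within distance $J$ on each side of $N$. Let $\theta_0=1/2+\vt_0/4\le N/m-2\gamma$ and $\pi_0=\mathrm{Bin}(m,\theta_0)$. Since $J\le\gamma m$, every $k\ge N-J$ satisfies $k\ge m(\theta_0+\gamma)$, and so
\[
\frac{\pi_0(k+1)}{\pi_0(k)}=\frac{(m-k)\theta_0}{(k+1)(1-\theta_0)}\le\frac{\theta_0}{\theta_0+\gamma}\le\frac1{1+\gamma}.
\]
It follows that $\pi_0([N,m])\le2\pi_0(N)/\gamma$ and $\pi_0(A^-\cap[0,N-1])\ge\nu\pi_0(N)$. Therefore $U^+(\vt_0)\le2/(\gamma\nu)\le\alpha/2$. Symmetrically, $U^-(\vt_0)\ge1-\alpha/2$ if $\theta_0\ge N/m+2\gamma$. Every $\vt_0\in I$ thus has $|\theta_0-\theta|\le3\gamma$, which gives $|\vt_0-\vt|\le12y/\sqrt m\le x/\sqrt n$.

\paragraph{Part (c).} If $H_j=0$, then $\vt=0$, so the level follows from Theorem~\ref{th:main}(b). In general, let $d_j=\|\tilde C_{0j}-C_{0j}\|$. The distance from $C_{0j}$ to the span of $\tilde C_{0j}$ is at most $d_j$, so
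\begin{equation}\label{eq:pyth}
\vt^2\le H_j\le\vt^2+d_j^2 .
\end{equation}
Moreover, $d_j$ is at most the sum of the errors of the pilot means of $\phi_0$, $\phi_j$ and $\phi_0\otimes\phi_j$. The pilot has at least $n/2$ observations. Hence $\E d_j\le3\sqrt{2/n}$, and $\Pr(d_j>R)\le\eta$ by \eqref{eq:conc}.

By Markov's inequality and \eqref{eq:pyth}, $|\vt|\ge\sqrt{H_j/2}$ except with probability at most $6/\sqrt{nH_j}$. Part (b) with $x=\sqrt{nH_j}/2$ gives the power bound. By \eqref{eq:pyth}, the interval covers $H_j$ whenever $\vt\in I$ and $d_j\le R$. Its length is bounded using $(|\vt|+z)^2-(|\vt|-z)_+^2\le4|\vt|z+z^2$ with $z=x/\sqrt n$.\qed

\subsection{Proof of Theorem~\ref{th:eff}}
Write $X=X^{(j)}$ and work under $P$. The map $g\mapsto g^\cI$ is the orthogonal projection onto the closed span $\cI$ of products of a centred function of $X$ and a centred function of $Y$. Let $\G_n=\sqrt n(\hat P-P)$, and let $\G$ be the centred Gaussian process on $L^2(P)$ with the same covariance. Both extend coordinatewise to Hilbert-valued functions. Let $\mathcal R$ be generated by the restriction of $\G$ to $\cI^\perp$.

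It suffices to find, within any subsequence, a further subsequence along which the claims hold. Take $F$ and $\cB_n$ from the proof of Theorem~\ref{th:main}(a), with $s_n=0$, and take $\cB$ from Lemma~\ref{lem:poly}. The event $E_\infty=\{\G F\in\cB\}$ has positive probability.

\paragraph{Step 1: resampled tables.} Let $N'$ arise from an independent uniform permutation $\tau$ of the responses. For $f\in\cI$, put $\G_n'f=n^{-1/2}\sum_if(X_i,Y_{\tau(i)})$. The permuted pairs are again i.i.d.\ copies of $(X,Y)$, so $\E\|\G_n'f\|^2=P\|f\|^2$.

Given the labels and $\tau$, the vector $n(Q_{N'}-Q_N)F$ is a signed sum of $\|\Delta\|_1=o_P(n)$ independent bounded stack entries, with mean $\sum_c\Delta_cF_n(c)$. Here $F_n$ is the cell mean of $F$. Functions of $X$ alone or of $Y$ alone cancel from this mean, because the two tables have the same margins. Together with Lemma~\ref{lem:rw} and \eqref{eq:small}, this gives
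\[
\sqrt n(\hat Q_{N'}-\hat P)F=\G_n'F_n^\cI-\G_nF_n^\cI+o_P(1).
\]
By martingale convergence, $F_n^\cI\to F^\cI$ and $h_n^\cI\to h^\cI$ in $L^2$. Therefore
\begin{equation}\label{eq:exp}
\sqrt n(\hat Q_{N'}-P)F=\G_n(F-F^\cI)+\G_n'F^\cI+o_P(1),\qquad T(N')/\sqrt n=\G_n'h^\cI+o_P(1),
\end{equation}
and likewise $T(N)/\sqrt n=\G_nh^\cI+o_P(1)$.

The combinatorial central limit theorem \citep{hoeffding} states that $\sum_ia_{i\tau(i)}$, standardised, is asymptotically normal if the doubly centred array $\bar a$ satisfies $n\max\bar a_{il}^2/\sum\bar a_{il}^2\to0$. Its variance is $\sum\bar a_{il}^2/(n-1)$. Let $f\ne0$ be a finite sum of products of bounded centred functions, and take $a_{il}=f(X_i,Y_l)$. The condition holds a.s., the conditional mean of $\G_n'f$ is $O_P(n^{-1/2})$, and its conditional variance tends to $Pf^2$. So the law of $\G_n'f$ given the data tends to $\mathcal N(0,Pf^2)$ in probability.

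The second-moment identity and the Cram\'er--Wold device extend this to all $f\in\cI$, including Hilbert-valued ones. For any fixed number of independent permutations, the processes $\G'_n$ thus converge, jointly with $\G_n$, to independent copies of $\G|_\cI$ that are independent of $\G$.

\paragraph{Step 2: the limit of the pivot.} The numerator and denominator of $\hat U$ are the conditional means of $\one_{\hat A}(N')\omega(N')$ and $\one_{\hat A}(N')$, given the data and $V$. Replace them by averages over $\ell$ independent permutations. The $L^2$-error is at most $\ell^{-1/2}$, both for each $n$ and for the corresponding Gaussian quantities.

For fixed $\ell$, the averages converge jointly with $\one_E$ and any $\G_ng$. This follows from \eqref{eq:exp}, Lemma~\ref{lem:poly} and the continuous mapping theorem; ties have limiting probability zero because $h^\cI\ne0$. Now let $\ell\to\infty$. The denominator converges to $\Pr(E_\infty\mid\mathcal R)$, which is a.s.\ positive on $E_\infty$. We obtain
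\[
(\G_ng,\ \one_E,\ \one_E\hat U)\toD(\G g,\ \one_{E_\infty},\ \one_{E_\infty}U_\infty).
\]
Here $U_\infty$ is the survival function of $\G h^\cI$ given $\mathcal R$ and $E_\infty$, evaluated at $\G h^\cI$. That conditional law has no atoms, so $U_\infty$ is uniform given $\mathcal R$ and $E_\infty$. Put $\varphi^*=\one\{U_\infty\le\alpha\}$.

\paragraph{Step 3: optimality.} For densities $1+(g+o(1))/\sqrt n$, the log-likelihood ratio is $\G_ng-Pg^2/2+o_P(1)$. The likelihood ratios converge in law to $\Lambda_g=\exp(\G g-Pg^2/2)$, which has mean one, so they are uniformly integrable. The conditional rejection probability of our test therefore tends to
\begin{equation}\label{eq:power}
\E[\Lambda_g\varphi^*\one_{E_\infty}]\big/\E[\Lambda_g\one_{E_\infty}].
\end{equation}
If these laws satisfy the independence hypothesis, expanding the factorisation of the density of $(X,Y)$ to first order gives $g^\cI=0$. Then $\Lambda_g$ is $\mathcal R$-measurable and \eqref{eq:power} equals $\alpha$. Our test is thus locally exact.

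Let $\varphi_n$ be locally exact. Along a further subsequence, it converges in law jointly with $\G_nF$ and with $\G_n$ on a countable dense subset of $L^2(P)$. Let $\varphi\in[0,1]$ be the conditional mean of its limit given $\G$. The limiting conditional rejection probabilities of $\varphi_n$ are given by \eqref{eq:power} with $\varphi$ in place of $\varphi^*$.

Every bounded centred $g\in\cI^\perp$ can be written as $g_1(X)+g_2(Y)+g_3(Z)$, with bounded centred terms and $\E[g_3\mid X,Y]=0$. Under the density $\prod_i(1+g_i/\sqrt n)$, the variables $X$ and $Y$ are independent. Local exactness hence gives $\E[\Lambda_g(\varphi-\alpha)\one_{E_\infty}]=0$. These $g$ are dense among the centred elements of $\cI^\perp$. The exponentials of a Gaussian process on a Hilbert space span a dense subspace of the $L^2$-space it generates \citep[Lemma~1.1.2]{nualart}. It follows that
\[
\E[(\varphi-\alpha)\one_{E_\infty}\mid\mathcal R]=0 .
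\]
So $\varphi$ and $\varphi^*$ both have level $\alpha$ given $\mathcal R$ and $E_\infty$. In the factorisation $\Lambda_h=\Lambda_{h-h^\cI}\Lambda_{h^\cI}$, the first factor is $\mathcal R$-measurable and the second increases in $\G h^\cI$. The Neyman--Pearson lemma, applied conditionally, gives $\E[\Lambda_h(\varphi^*-\varphi)\one_{E_\infty}]\ge0$, which is the claimed inequality.

Finally, under the conditions of Theorem~\ref{th:main}(c), $\one_E(U^+-\hat U)=o_P(1)$ under $P$. This variable depends only on the data and $V$, so by contiguity the same holds under all the local laws above.\qed

\end{document}
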